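# Necessary and Sufficient Conditions for Weak Convergence in Functional Response Quantile Regression on a Common Grid

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the local linear estimator of Zhou et al. (2023) for quantile regression of a functional response on scalar covariates, with $n$ curves observed on a common quasi-uniform grid of $m$ points. We assume bounded covariates, smooth coefficient functions, positive conditional densities, and within-curve bivariate copulas that extend continuously to the diagonal. Let the bandwidth satisfy $h\to0$, $mh\to\infty$, and $\log(1/h)=O(n^{1/2})$. We prove that the estimator, centered at its population version, converges weakly at the root-$n$ rate, jointly in location and over compact ranges of quantile levels, if and only if two conditions hold. A Gaussian process determined by the copulas must be sample continuous, and either the curves have no nugget effect or $mh/\log(1/h)\to\infty$. The range $\log(1/h)=O(n^{1/2})$ is exact: for every bandwidth sequence violating it, the criterion fails in some model. Under the two conditions, a Bahadur representation holds uniformly in the bandwidth, which may therefore be selected from the data. If the conditional densities are regular up to the ends of their supports and $nh^4\to0$, the characterization extends to all quantile levels simultaneously.

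*Key words and phrases:* Bahadur representation, Data-driven bandwidth, Functional data, Pregaussian class, Weak convergence.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates affect the whole distribution of a response. When the response is a curve, it leads to the model

$$Q_{y_i(s)}(\tau\mid x_i)=x_i^{\mathrm T}\beta(s,\tau)\qquad(s\in[0,1],\ \tau\in(0,1),\ i=1,\dots,n),\tag{1.1}$$

where $x_i\in\mathbb R^p$. Simultaneous inference about $\beta$ requires a limit theorem that is uniform in $s$ and $\tau$.

Zhou et al. (2023) introduced a local linear estimator of $\beta$. Their Theorem 1 states a uniform Bahadur representation and weak convergence to a Gaussian process. It assumes that the bivariate error distributions are twice differentiable in the locations, and that the nonrandom bandwidth satisfies $mh\to\infty$ and $m=O(nh^3)$. These two rates force $nh^4\to\infty$. Undersmoothing is therefore excluded, and the $o_p(h^2)$ term in their centering need not be negligible at the root-$n$ scale. They leave data-driven bandwidths as an open problem.

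Other results for such data also give sufficient conditions. Liu et al. (2020) interpolate pointwise regression quantiles at a fixed $\tau$. They require $\log m\log n=o(n^{1/3})$ and continuous error paths that cross zero in $[s,t]$ with probability $O(t-s)$. This excludes measurement error, as well as Ornstein–Uhlenbeck paths. For fully observed curves without covariates, Kuelbs and Zinn (2011) obtain quantile limit theorems from the empirical central limit theorem of Kuelbs et al. (2013), which assumes a bound on the local oscillation of the paths. Guerre and Sabbah (2012) give Bahadur representations that are uniform in the bandwidth for independent scalar responses.

We make three contributions, under the regularity conditions of Section 4.

First, for $\log(1/h)=O(n^{1/2})$, we give a necessary and sufficient condition for weak convergence of the local linear estimator over compact quantile ranges. It involves only the bivariate copulas of a curve, together with $m$ and $h$. No property of the sample paths enters. We know of no earlier characterization for this model.

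Second, we show that this bandwidth range cannot be enlarged. The boundary order $\log(1/h)\asymp n^{1/2}$ is covered, and every sequence beyond it admits a counterexample.

Third, the convergence is uniform in the bandwidth, which permits data-driven choices within a deterministic range. If the densities are regular up to the ends of their supports and $nh^4\to0$, it is also uniform over all $\tau\in(0,1)$.

We draw on several known ideas. Giné and Zinn (1984) and Talagrand (1988) characterized Donsker classes of sets by continuity of the Gaussian limit and a random entropy of order $o(n^{1/2})$. Our Lemma 2 is a triangular-array form of the Giné–Zinn argument. Radulović and Wegkamp (2000), Mendelson and Zinn (2006), and Giné and Nickl (2008) showed that smoothed or modified empirical processes can converge under a pregaussian hypothesis alone. The additional difficulty here is that estimation perturbs the quantile level by an amount that depends on the covariates and on the position in the kernel window. This leads outside the class assumed to be pregaussian. Lemma 4 resolves the difficulty.

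## 2. Estimation procedure

### 2.1 Assumptions

The subjects $\{x_i,y_i(\cdot)\}$ are independent copies of $\{x,y(\cdot)\}$, whose law does not depend on $n$. All curves are observed at $0=s_1<\dots<s_m=1$, where $m=m_n$. We write (1.1) as

$$y(s)=x^{\mathrm T}\beta\{s,U(s)\},$$

where, for each $s$, the rank $U(s)\in(0,1)$ is uniformly distributed given $x$. The joint law of the ranks may depend on $x$. Put $\psi(s,\tau)=\tau-I\{U(s)\le\tau\}$.

### 2.2 Quantile regression estimation

For a kernel $K$, a location $s$, and a bandwidth $h$, let

$$u_j=\frac{s_j-s}{h},\qquad w_j=\frac{K(u_j)}{\sum_kK(u_k)},\qquad z_j=(1,u_j)^{\mathrm T}\otimes x,$$

and let $z_{ij}$ be the value of $z_j$ for subject $i$. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, let $\hat b$ be any minimizer of

$$\sum_{i=1}^n\sum_{j=1}^mw_j\,\rho_\tau\{y_i(s_j)-z_{ij}^{\mathrm T}b\}.\tag{2.1}$$

The estimator $\hat\beta_h(s,\tau)$ consists of the first $p$ coordinates of $\hat b$. Its population version $\beta_h(s,\tau)$ consists of the first $p$ coordinates of the minimizer $b^*$ of

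$$E\sum_jw_j\big[\rho_\tau\{y(s_j)-z_j^{\mathrm T}b\}-\rho_\tau\{y(s_j)\}\big].$$

### 2.3 Bandwidth selection

Let $\mathcal H_n=[h_-,h_+]$ be a nonrandom interval depending on $n$, possibly a single point. A *bandwidth rule* is any $\hat h=\hat h(s,\tau)$ with values in $\mathcal H_n$. It may depend on the data in any way. Cross-validation over $\mathcal H_n$ is one example.

## 3. Inference procedure

We perturb the objective function as in Jin et al. (2001). Draw i.i.d. weights $\varpi_i$, independent of the data, that have mean one and variance one and are bounded away from zero and infinity. For instance, take the values $1/2$ and $3$ with probabilities $4/5$ and $1/5$. Multiply the terms of subject $i$ in (2.1) by $\varpi_i$, and minimize with the same $\hat h$. Independent repetitions give $\hat\beta^{(1)}_{\hat h},\dots,\hat\beta^{(B)}_{\hat h}$.

For a coordinate $l$ and a quantile range $\mathcal T$, let $\hat c_k$ be the $k$th smallest of the $B$ numbers $\sup_{[0,1]\times\mathcal T}|\hat\beta^{(r)}_{\hat h,l}-\hat\beta_{\hat h,l}|$. The simultaneous confidence band is $\hat\beta_{\hat h,l}\pm\hat c_k$. It needs no density estimate.

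## 4. Theoretical properties

Dots denote derivatives in $s$, and $\beta'=\partial\beta/\partial\tau$. The conditional density of $y(s)$ at its $\tau$th quantile is $f(s,\tau\mid x)=1/\{x^{\mathrm T}\beta'(s,\tau)\}$. Define

$$J(s,\tau)=E\{f(s,\tau\mid x)xx^{\mathrm T}\},\qquad \Phi=\sum_jw_j(1,u_j)^{\mathrm T}(1,u_j),\qquad \ell_j=w_j\,(1,0)\Phi^{-1}(1,u_j)^{\mathrm T},$$

$$Z_{n,h}=n^{1/2}(\hat\beta_h-\beta_h),\qquad L_{n,h}(s,\tau)=J^{-1}(s,\tau)\,n^{-1/2}\sum_{i=1}^n\sum_{j=1}^m\ell_j\,x_i\psi_i(s_j,\tau).$$

Weak convergence on a set $D$ means convergence to a tight limit in $\ell^\infty(D)^p$. Probabilities are outer probabilities where necessary (van der Vaart and Wellner, 1996).

We use the following regularity conditions.

(A1) The support $\mathcal X$ of $x$ is compact, and $\Omega_x=E(xx^{\mathrm T})$ is positive definite.

(A2) On $[0,1]\times(0,1)$, $\ddot\beta$ is continuous, $\beta'$ is locally Lipschitz, and $x^{\mathrm T}\beta'>0$ for all $x\in\mathcal X$.

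(A3) The grid satisfies $c/m\le s_{j+1}-s_j\le C/m$ for positive constants $c,C$. The kernel is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

(A4) The function $\gamma(s,\tau;t,\iota)=\mathrm{pr}\{U(s)\le\tau,U(t)\le\iota\}-\tau\iota$, defined for $s\ne t$, has a continuous extension to $[0,1]^4$, also denoted by $\gamma$.

(A5) $h_+\to0$, $mh_-\to\infty$, and $\log(1/h_-)=O(n^{1/2})$.

By Lemma 1, $\gamma$ is the covariance of a centered Gaussian process $\mathbb B$, and the *nugget*

$$v(s,\tau)=\tau(1-\tau)-\gamma(s,\tau;s,\tau)$$

is nonnegative. The nugget vanishes when $U$ is continuous in probability, and is typically positive under measurement error. The two decisive conditions are the following.

**(G)** $\mathbb B$ has a version with continuous paths on $[0,1]\times(0,1)$.

**(N)** Either $v\equiv0$, or $mh_-/\log(1/h_-)\to\infty$.

**Remark 1.** Conditions (A1)–(A4) play the role of (C1)–(C6) in Zhou et al. (2023), where we read $\|x_i\|<\infty$ as boundedness. Condition (A4) replaces two derivatives by continuity, which matters for noise-free curves. If $v\equiv0$, then $2\{\tau(1-\tau)-\gamma(s,\tau;t,\tau)\}=E|\psi(s,\tau)-\psi(t,\tau)|$ is a semimetric in $(s,t)$. If it is differentiable on the diagonal, its derivative there is zero, and the triangle inequality makes it vanish identically. Differentiability on the diagonal thus forces the ranks to be constant in $s$.

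**Theorem 1.** *Suppose that (A1)–(A5) hold, and let $\mathcal T$ denote a compact subinterval of $(0,1)$.*

*(a) (Bahadur representation, uniform in the bandwidth) Suppose that (G) and (N) hold, or that $\log(1/h_-)=o(n^{1/3})$. Then*

$$\sup_{h\in\mathcal H_n}\ \sup_{[0,1]\times\mathcal T}|Z_{n,h}-L_{n,h}|=o_p(1).$$

*In the second case (A4) is not needed, so the within-curve dependence is arbitrary. In all cases, uniformly on $[0,1]\times\mathcal T\times\mathcal H_n$,*

$$\beta_h(s,\tau)-\beta(s,\tau)=\tfrac12h^2\ddot\beta(s,\tau)\sum_j\ell_ju_j^2+o(h^2).\tag{4.1}$$

*(b) (Characterization of weak convergence) The process $Z_{n,h_-}$ converges weakly on $[0,1]\times\mathcal T$ for every $\mathcal T$ if and only if (G) and (N) hold.*

*(c) (Data-driven bandwidths) Under (G) and (N), for every bandwidth rule, $Z_{n,\hat h}$ converges weakly on $[0,1]\times\mathcal T$ to the continuous centered Gaussian process $\mathbb G$ with covariance $J^{-1}(s,\tau)\Gamma(s,\tau;t,\iota)J^{-1}(t,\iota)$, where*

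$$\Gamma(s,\tau;t,\iota)=\lim_{s'\to s,\,s'\ne s}\ \lim_{t'\to t,\,t'\ne t}E\{xx^{\mathrm T}\psi(s',\tau)\psi(t',\iota)\}.$$

*If also $nh_+^4\to0$, then $n^{1/2}(\hat\beta_{\hat h}-\beta)$ has the same limit.*

**Remark 2.** If $U$ is independent of $x$ and $f$ does not depend on $x$, the covariance is $\gamma(s,\tau;t,\iota)\Omega_x^{-1}/\{f(s,\tau)f(t,\iota)\}$. For $s\ne t$, this agrees with Remark 3 of Zhou et al. (2023). On the diagonal the variance contains $\tau(1-\tau)-v(s,\tau)$, because smoothing removes the nugget. Part (b) shows that $mh\to\infty$ is not enough when $v\not\equiv0$. Logarithmic conditions similar to (N) are known to be sufficient in mean estimation (Degras, 2011).

The next theorem shows that the last requirement in (A5) is the weakest possible.

**Theorem 2.** *Let $h=h_n\to0$ satisfy $\limsup n^{-1/2}\log(1/h)=\infty$. There is a model with $x=1$, $\beta(s,\tau)=\tau$, and continuous curves that has the following properties.*

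*(i) Condition (A4) holds, $v\equiv0$, and $\mathbb B$ has a continuous version on $[0,1]^2$.*

*(ii) For any grids and kernel satisfying (A3) and $mh\to\infty$, we have $\sup_s|Z_{n,h}(s,1/2)|\to\infty$ in probability along a subsequence.*

We next treat all quantile levels at once, including those below $1/n$.

**Theorem 3.** *Suppose that (A1)–(A5) hold, with (A2) valid on the closed square $[0,1]^2$. Let* (G′) *be the condition that $\mathbb B$ has a continuous version on $[0,1]^2$.*

*(a) Under (G′) and (N), there is a constant $C$ such that, uniformly on $[0,1]\times(0,1)\times\mathcal H_n$,*

$$|n^{1/2}(\hat\beta_h-\beta)-L_{n,h}|\le Cn^{1/2}h^2+o_p(1).$$

*(b) Let $nh_+^4\to0$. Then $n^{1/2}(\hat\beta_{h_-}-\beta)$ converges weakly on $[0,1]\times(0,1)$ if and only if (G′) and (N) hold. In that case, $n^{1/2}(\hat\beta_{\hat h}-\beta)$ converges weakly to $\mathbb G$ on this set for every bandwidth rule.*

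For Gaussian copulas the criterion becomes an integral test.

**Corollary 1.** *Assume (A1)–(A3) and (A5). Let the normal scores of $U$ form a Gaussian process with correlation $\kappa R(|s-t|)$ for $s\neq t$, where $0<\kappa\le1$ and $R$ is a continuous nonincreasing correlation function. Put*

$$\mathcal I(a)=\int_0^{1/2}\frac{\{1-R(u)\}^a}{u\{\log(1/u)\}^{1/2}}\,du.$$

*If $\kappa=1$, the convergence in Theorem 1(b) holds if and only if $\mathcal I(1/4)<\infty$. If $\kappa<1$, it holds if and only if $\mathcal I(1/2)<\infty$ and $mh_-/\log(1/h_-)\to\infty$.*

**Remark 3.** Both integrals are finite for every Hölder continuous $R$, including the Ornstein–Uhlenbeck correlation. If instead $\kappa=1$ and $1-R(u)\asymp\{\log(1/u)\}^{-a}$ with $1<a\le2$, the curves are continuous, yet the convergence fails.

**Corollary 2.** *Assume (A1)–(A5), (G), (N), and $nh_+^4\to0$. Let $\mathcal T\subset(0,1)$ be a compact interval, and suppose that $\mathbb G_l$ is not identically zero on $[0,1]\times\mathcal T$. For fixed $1\le k\le B$ and any bandwidth rule, the band of Section 3 covers $\beta_l$ on $[0,1]\times\mathcal T$ with probability tending to $k/(B+1)$.*

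All proofs are in the Supplementary Material below.

## 5. Discussion

Under (A1)–(A5), only two things can prevent weak convergence of the local linear estimator over compact quantile ranges. Its Gaussian limit may be discontinuous, or the kernel window may hold too few points to average out the nugget. Theorem 2 shows that a third obstruction appears beyond (A5), although particular models may still converge there.

Our results concern a common grid, a fixed number of bounded covariates, and $mh\to\infty$. They give no rate for the Bahadur remainder. Sparse and subject-specific designs are not covered.

## Supplementary Material

### S1. Preliminaries

Let $P$ be the law of one subject, $P_n$ the empirical measure, and $\alpha_n=n^{1/2}(P_n-P)$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm. Classes of vector-valued functions are treated coordinatewise. The positive constants $c,C$ may change between occurrences, and $n$ is always large.

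Fix $\mathcal T$, and a compact interval $\mathcal T'\subset(0,1)$ whose interior contains $\mathcal T$. Put $\theta=(s,\tau,h)$ and $\Theta_n=[0,1]\times\mathcal T\times\mathcal H_n$. The vector $\bar a=\beta'(0,1/2)$ satisfies $c\le x^{\mathrm T}\bar a\le C$ on $\mathcal X$.

**Gaussian widths.** Let $W$ be the isonormal process on $L^2(P)$. For $\mathcal A\subset L^2(P)$, let $\omega(\mathcal A)$ be the supremum of $E\max_{g\in\mathcal A_0}|W(g)|$ over finite $\mathcal A_0\subset\mathcal A$. We use the following standard facts (Ledoux and Talagrand, 1991, Chapters 3, 11 and 12).

(W1) The width $\omega$ is subadditive under unions and sums of sets, and is unchanged by taking absolutely convex hulls. By the Sudakov–Fernique inequality, $\omega(\phi\mathcal A)\le\|\phi\|_\infty\,\omega(\mathcal A)$ for bounded $\phi$.

(W2) (Dudley) Suppose that the elements of $\mathcal A$ have norm at most $\sigma$, and that $(A/\epsilon)^{C}$ balls of radius $\epsilon\sigma$ cover $\mathcal A$ for each $\epsilon\le1$, where $A\ge2$. Then $\omega(\mathcal A)\le C'\sigma(\log A)^{1/2}$.

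(W3) (Sudakov) A $\delta$-separated subset of $\mathcal A$ has log-cardinality at most $C\omega(\mathcal A)^2/\delta^2$.

(W4) Let $g$ be a continuous map from a compact rectangle into $L^2(P)$. Then $W\{g(\cdot)\}$ has a continuous version if and only if $\omega\{g(e)-g(e'):|e-e'|\le\delta\}\to0$ as $\delta\to0$.

**Kernel weights.** Let $a_j$ stand for either $w_j$ or $w_ju_j$. The kernel is bounded below on some subinterval of $(0,1)$ and on its reflection. Hence (A3) and $mh\to\infty$ give $\sum_jK(u_j)\asymp mh$ and

$$\sum_j|a_j|\le1,\qquad |a_j|\le\frac C{mh},\qquad \#\{j:w_j>0\}\le Cmh,\qquad \lambda_{\min}(\Phi)\ge c.\tag{S.1}$$

Thus $|\ell_j|\le Cw_j$, and by definition $\sum_j\ell_j=1$. Because $K$ is Lipschitz, the weights $a_j'$ at $(s',h')$ satisfy

$$|a_j-a_j'|\le C\epsilon/(mh)\qquad\text{if }|s-s'|+|h-h'|\le\epsilon h\le h/2.\tag{S.2}$$

**Scores.** Put $b^0=\{\beta(s,\tau)^{\mathrm T},h\dot\beta(s,\tau)^{\mathrm T}\}^{\mathrm T}$ and $H=\Phi\otimes J(s,\tau)$. The vector $b^0$ is bounded, and $\lambda_{\min}(H)\ge c$. Let $T_j$ be the conditional distribution function of $y(s_j)$ given $x$, evaluated at $z_j^{\mathrm T}b$. Then $I\{y(s_j)\le z_j^{\mathrm T}b\}=I\{U(s_j)\le T_j\}$. Define

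$$\xi_\theta=\sum_jw_jz_j\psi(s_j,\tau),\qquad d_{\theta,b}=\sum_jw_jz_j\big[I\{U(s_j)\le T_j\}-I\{U(s_j)\le\tau\}\big].$$

The population criterion has gradient $S(b)=E\sum_jw_jz_j(T_j-\tau)$. A subgradient of $n^{-1}$ times (2.1) is

$$D_n(b)=P_n\sum_jw_jz_j\big[I\{y(s_j)\le z_j^{\mathrm T}b\}-\tau\big]=S(b)-n^{-1/2}\alpha_n\xi_\theta+n^{-1/2}\alpha_nd_{\theta,b}.\tag{S.3}$$

We repeatedly use the following *sphere argument*. If a convex function has subgradients $D(b)$ with $(b-\tilde b)^{\mathrm T}D(b)>0$ on the sphere $|b-\tilde b|=r$, then its minimum is attained, and all minimizers lie within $r$ of $\tilde b$.

**Population expansion.** From now on $|b-b^0|\le\delta_0$ for a small constant $\delta_0$, and only indices with $w_j>0$ are considered. By (A2), uniformly in $\theta$ and $x$,

$$\begin{aligned}e_j&:=z_j^{\mathrm T}b-x^{\mathrm T}\beta(s_j,\tau)=z_j^{\mathrm T}(b-b^0)-\tfrac12h^2u_j^2x^{\mathrm T}\ddot\beta(s,\tau)+o(h^2),\\ T_j&=\tau+f(s,\tau\mid x)e_j+O(h|e_j|+e_j^2).\end{aligned}\tag{S.4}$$

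The conditional density at $z_j^{\mathrm T}b$ is $f(s_j,T_j\mid x)$. Therefore

$$\nabla S(b)=H+O(h+|b-b^0|),\qquad S(b^0)=-\tfrac12h^2\sum_jw_ju_j^2(1,u_j)^{\mathrm T}\otimes J\ddot\beta+o(h^2).\tag{S.5}$$

The sphere argument with radius $Ch^2$ shows that $b^*$ exists and that $|b^*-b^0|\le Ch^2$. It is unique because $\nabla S$ is positive definite near $b^0$. Then $S(b^*)=0$ gives $b^*-b^0=-H^{-1}S(b^0)+O(h^3)$, which proves (4.1).

### S2. Lemmas

The first lemma separates the nugget. For stationary covariances, such a splitting goes back to Crum (1956).

**Lemma 1.** *Under (A4), $\psi=\zeta+\nu$, where:*

*(i) $\zeta(s,\tau)$ is the weak $L^2(P)$ limit of $\psi(s',\tau)$ as $s'\to s$, $s'\ne s$. It has covariance $\gamma$, is $L^2$-continuous on $[0,1]^2$, and satisfies $|\zeta|\le1$ and $E(\zeta\mid x)=0$.*

*(ii) $\nu(s,\tau)$ and $\nu(t,\iota)$ are orthogonal for $s\ne t$. Moreover, $\|\nu(s,\tau)\|^2=v(s,\tau)$ and $\|\nu(s,\tau)-\nu(s,\iota)\|^2\le|\tau-\iota|$.*

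*Proof.* As $s'\to s$ with $s'\neq s$, we have $E\{\psi(s',\tau)\psi(t,\iota)\}\to\gamma(s,\tau;t,\iota)$ for every $(t,\iota)$, including $t=s$. The variables $\psi(s',\tau)$ are bounded and lie in the closed span of the $\psi(t,\iota)$. They therefore converge weakly to some $\zeta(s,\tau)$, and

$$E\{\zeta(s,\tau)\psi(t,\iota)\}=\gamma(s,\tau;t,\iota)\quad\text{for all }(t,\iota).$$

A second weak limit gives $E\{\zeta(s,\tau)\zeta(t,\iota)\}=\gamma(s,\tau;t,\iota)$, and hence $L^2$-continuity. The constraints $|g|\le1$ and $E(g\mid x)=0$ define a closed convex set, so they pass to weak limits.

The two identities show that every $\nu(s,\tau)=\psi(s,\tau)-\zeta(s,\tau)$ is orthogonal to every $\zeta(t,\iota)$. The covariance of $\nu$ is thus that of $\psi$ minus $\gamma$, and the increments of $\nu$ have no larger norm than those of $\psi$. This gives (ii). ∎

We realize $\mathbb B$ as $W(\zeta)$, and put

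$$\omega_\zeta(\delta)=\omega\{\zeta(e)-\zeta(e'):e,e'\in[0,1]\times\mathcal T',\ |e-e'|\le\delta\}.$$

By (W4), condition (G) holds if and only if $\omega_\zeta(\delta)\to0$ as $\delta\to0$ for every $\mathcal T'$.

**Lemma 2.** *Let $\mathcal F_n$ be classes of measurable functions bounded by a common constant. Suppose that $\mathcal F_n$ is covered by $\exp(An^{1/2})$ brackets of $L^1(P)$ size $1/n$, for a fixed $A$. Suppose also that, for each $\epsilon>0$, there are sets $\mathcal A_n\subset L^2(P)$ with $\omega(\mathcal A_n)\to0$ and*

$$\sup_{g\in\mathcal F_n}\ \inf_{g'\in\mathcal A_n}\|g-g'\|^2\le\epsilon n^{-1/2}\quad\text{for large }n.$$

*Then $\sup_{\mathcal F_n}|\alpha_ng|=o_p(1)$. The last hypothesis holds, in particular, if $\omega(\mathcal F_n)\to0$.*

*Proof.* We may take the brackets $[l,u]$ to be uniformly bounded. Let $\mathcal F_n'$ consist of zero, one member of $\mathcal F_n$ from each bracket that meets it, and all the differences $u-l$. For $g,g'\in[l,u]$ we have $|\alpha_n(g-g')|\le|\alpha_n(u-l)|+2n^{-1/2}$. It therefore suffices to treat $\mathcal F_n'$.

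Since $\|u-l\|^2\le C/n$, the usual bound for a maximum of Gaussian variables gives $\limsup\omega(\mathcal F_n')\le C(A\epsilon)^{1/2}$ for every $\epsilon$. Hence $\omega_n:=\omega(\mathcal F'_n)\to0$.

Fix $t,\eta>0$, and put $\delta^2=\eta n^{-1/2}$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal F_n'$ containing zero. By (W3), $\log\#\mathcal N=o(n^{1/2})$. For distinct $g,g'\in\mathcal N$, Bernstein's inequality gives

$$\mathrm{pr}\{P_n(g-g')^2>4P(g-g')^2\}\le\exp(-cn\delta^2)=\exp(-c\eta n^{1/2}).$$

So, with probability tending to one, all empirical distances in $\mathcal N$ are at most twice the true distances.

Let $\varepsilon_i$ be independent random signs, and let $g_i$ be the value of $g$ for subject $i$. On the event just described, comparison of signs with Gaussian multipliers and the Sudakov–Fernique inequality give

$$E_\varepsilon\max_{g\in\mathcal N}\Big|n^{-1/2}\sum_i\varepsilon_ig_i\Big|\le C\omega_n\to0.$$

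Also $\max_{\mathcal N}\|g\|\le C\omega_n\to0$. Symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7) yields $\max_{\mathcal N}|\alpha_ng|=o_p(1)$.

Each element of $\mathcal F_n'$ differs from an element of $\mathcal N$ by a function $g$ with $\|g\|\le\delta$ and $|g-Pg|\le B_0$, for a constant $B_0$. Bennett's inequality gives

$$\mathrm{pr}(|\alpha_ng|>t)\le2\exp\Big\{-\frac{tn^{1/2}}{B_0}\log\frac{B_0t}{e\eta}\Big\}.$$

Choose $\eta$ so small that this is at most $2\exp\{-(A+1)n^{1/2}\}$. A union bound over $\mathcal F_n'$ completes the proof. ∎

**Lemma 3.** *Consider the functions $\xi_\theta$ and $d_{\theta,b}$ with $\theta\in\Theta_n$, $h\ge h_0$, and $|b-b^0|\le\delta_0$. For $\epsilon\le1$, they are covered by $\{C/(\epsilon h_0)\}^C$ brackets of $L^1(P)$ size $\epsilon$. Any subclass with norms at most $\sigma=O(1)$ has width at most*

$$C\sigma[\log\{C/(\sigma h_0)\}]^{1/2}.\tag{S.6}$$

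*If $(s,h)$ is held fixed, $h_0$ may be replaced by one in both bounds.*

*Proof.* Move $(s,h)$ by at most $\epsilon h_0/2$ and $(\tau,b)$ by at most $\epsilon$. By (S.1) and (S.2), both functions change pointwise by at most

$$C\epsilon+C\sum_jw_j\big[I\{|y(s_j)-z_j^{\mathrm T}b|\le C\epsilon\}+I\{|U(s_j)-\tau|\le\epsilon\}\big].$$

This has expectation $O(\epsilon)$, because the conditional density is bounded near $z_j^{\mathrm T}b$. A net of the bounded parameter set gives the brackets. The functions are bounded, so (W2) gives (S.6). ∎

By (A5), $\log(n/h_-)=O(n^{1/2})$. Hence these classes satisfy the bracketing hypothesis of Lemma 2. Below, *block $k$* means the bandwidths in $\mathcal H_n\cap[2^{-k-1},2^{-k}]$.

**Lemma 4.** *For every $M>0$,*

$$\sup\big\{|\alpha_nd_{\theta,b}|:\theta\in\Theta_n',\ |b-b^0|\le M(h^2+\lambda_nn^{-1/2})\big\}=o_p(1)\tag{S.7}$$

*in each of the following cases:*

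*(I) $\log(1/h_-)=o(n^{1/3})$, $\Theta_n'=\Theta_n$, and $\lambda_n=n^{1/6}$;*

*(II) (G) holds, $\Theta_n'=\Theta_n$, and $\lambda_n=1$;*

*(III) $\Theta_n'$ is a single nonrandom point of $\Theta_n$, and $\lambda_n=1$.*

*Proof.* We verify the last hypothesis of Lemma 2, allowing constants to depend on $M$. Jensen's inequality, (S.4), and the conditional uniformity of $U(s_j)$ give

$$\|d_{\theta,b}\|^2\le C\sum_jw_jE|T_j-\tau|\le C(h^2+\lambda_nn^{-1/2}).$$

This settles (III), by the last assertion of Lemma 3.

In cases (I) and (II), first take $h\ge n^{-1/3}$. Then $\|d_{\theta,b}\|^2\le Ch$, so block $k$ has width at most $C(k2^{-k})^{1/2}$ by (S.6). The sum over nonempty blocks tends to zero because $h_+\to0$.

Now take $h<n^{-1/3}$. In case (I), the width is at most $Cn^{-1/6}\{\log(n/h_-)\}^{1/2}\to0$.

In case (II), we have $h^2=o(n^{-1/2})$, and (S.4) becomes

$$T_j=\tau+n^{-1/2}\phi(u_j,x)+o(n^{-1/2}),\qquad \phi(u,x)=f(s,\tau\mid x)\{(1,u)\otimes x^{\mathrm T}\}\,n^{1/2}(b-b^0).$$

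The functions $\phi$ are bounded and Lipschitz on $[-1,1]\times\mathcal X$, uniformly in $(\theta,b,n)$.

Fix $\epsilon>0$. Partition $\mathcal X$ and $[-1,1]$ into finitely many Borel sets $A_k$ and $I_l$ of diameter at most $\epsilon$. Let $\tau_{kl}$ be the value of $\tau+n^{-1/2}\phi$ at a fixed point of $I_l\times A_k$. Then $\tau_{kl}\in\mathcal T'$ and $|\tau_{kl}-\tau|\le Cn^{-1/2}$.

Replace $T_j$ by $\tau_{kl}$ when $(u_j,x)\in I_l\times A_k$. By Jensen's inequality, this changes $d_{\theta,b}$ by a function of squared norm at most $C\epsilon n^{-1/2}$. A coordinate of the resulting function has the form

$$\sum_{k,l}x^{(q)}I(x\in A_k)\sum_{j:u_j\in I_l}a_j\Big[(\tau_{kl}-\tau)-\{\nu(s_j,\tau_{kl})-\nu(s_j,\tau)\}-\{\zeta(s_j,\tau_{kl})-\zeta(s_j,\tau)\}\Big],$$

where $x^{(q)}$ is a coordinate of $x$. The number of pairs $(k,l)$ depends only on $\epsilon$. We treat the three terms in turn.

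- The first contributes squared norm $O(1/n)$.
- By Lemma 1(ii) and (S.1), the second contributes squared norm at most $C_\epsilon(mh_-)^{-1}n^{-1/2}=o(n^{-1/2})$.
- By (W1) and $\sum_j|a_j|\le1$, the third ranges over a set $\mathcal A_n$ with $\omega(\mathcal A_n)\le C_\epsilon\,\omega_\zeta(Cn^{-1/2})\to0$.

Every $d_{\theta,b}$ under consideration is thus within squared distance $C\epsilon n^{-1/2}$ of $\mathcal A_n$ for large $n$, with $C$ independent of $\epsilon$. Lemma 2 applies. ∎

**Lemma 5.** *Let $\Theta_n'\subset\Theta_n$ and $1\le\lambda_n\le n^{1/6}$. Suppose that (S.7) holds for every $M$, and that*

$$\sup_{\Theta_n'}|\alpha_n\xi_\theta|=O_p(\lambda_n),\qquad \sup_{\Theta'_n}h|\alpha_n\xi_\theta|=o_p(1).\tag{S.8}$$

*Then $\sup_{\Theta_n'}|Z_{n,h}-L_{n,h}|=o_p(1)$.*

*Proof.* Put $\tilde b=b^*+n^{-1/2}H^{-1}\alpha_n\xi_\theta$, and consider the sphere $|b-\tilde b|=\epsilon n^{-1/2}$. For large $M$, with probability close to one, all these spheres lie in the range covered by (S.7). By (S.5) and (S.8), uniformly on the spheres,

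$$S(b)=H(b-b^*)+O\{(h+|b-b^*|)|b-b^*|\}=H(b-b^*)+o_p(n^{-1/2}).$$

Then (S.3) gives $D_n(b)=H(b-\tilde b)+o_p(n^{-1/2})$. The sphere argument yields $\sup_{\Theta_n'}|\hat b-\tilde b|\le\epsilon n^{-1/2}$ with probability tending to one. The first $p$ coordinates of $H^{-1}\alpha_n\xi_\theta$ are $L_{n,h}(s,\tau)$. ∎

Let $\pi_k$ map $[0,1]\times\mathcal T$ to a nearest point of its regular $(k+1)\times(k+1)$ lattice. Put $\mu=\sum_jw_j(1,u_j)^{\mathrm T}=\Phi(1,0)^{\mathrm T}$.

**Lemma 6.** *Under (G) and (N), for every $\epsilon>0$,*

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathrm{pr}\Big(\sup_{\Theta_n}\Big|\alpha_n\big[\xi_\theta-\mu\otimes x\,\zeta\{\pi_k(s,\tau)\}\big]\Big|>\epsilon\Big)=0.$$

*In particular, $\sup_{\Theta_n}|\alpha_n\xi_\theta|=O_p(1)$.*

*Proof.* By a diagonal argument, it suffices to show that the supremum is $o_p(1)$ for each sequence $k=k_n\to\infty$ with $k_n\le n$. The subtracted functions are bounded multiples of $O(n^2)$ bounded functions. Together with Lemma 3, this gives the bracketing hypothesis of Lemma 2.

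A coordinate of the function in square brackets equals

$$x^{(q)}\sum_ja_j\big[\zeta(s_j,\tau)-\zeta\{\pi_k(s,\tau)\}\big]+x^{(q)}\sum_ja_j\nu(s_j,\tau).$$

By (W1), the first terms form a set of width at most $C\omega_\zeta(h_++1/k_n)\to0$. The second terms vanish in $L^2(P)$ if $v\equiv0$.

Otherwise, consider block $l$, and put $\sigma=C(2^l/m)^{1/2}$. By Lemma 1(ii), (S.1), and (S.2), the second terms have norm at most $\sigma$, and their mutual distances are at most

$$C\sigma\{2^l(|s-s'|+|h-h'|)+|\tau-\tau'|^{1/2}\}.$$

By (W2), their width is at most $C(l2^l/m)^{1/2}$. The sum over blocks is at most $C\{\log(1/h_-)/(mh_-)\}^{1/2}$, which tends to zero by (N). Lemma 2 applies. ∎

### S3. Proof of Theorem 1

**Part (a).** Expansion (4.1) was proved in Section S1. Under (G) and (N), combine Lemmas 4(II), 5, and 6.

Suppose instead that $\log(1/h_-)=o(n^{1/3})$. By (S.6), the class $\{n^{-1/6}\xi_\theta\}$ has width at most $Cn^{-1/6}\{\log(1/h_-)\}^{1/2}\to0$. The class $\{h\xi_\theta\}$ has width at most $C\sum2^{-k}k^{1/2}\to0$, where the sum is over nonempty blocks. Both classes inherit the bracketing bound of Lemma 3. Lemma 2 gives (S.8) with $\lambda_n=n^{1/6}$, and Lemmas 4(I) and 5 finish the proof. Condition (A4) was not used.

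**Part (c), and sufficiency in (b).** We have $H^{-1}(\mu\otimes x)=(1,0)^{\mathrm T}\otimes J^{-1}x$. By part (a) and Lemma 6, as $n\to\infty$ and then $k\to\infty$, the process $Z_{n,h}$ is approximated in probability, uniformly on $\Theta_n$, by

$$Y_{n,k}(s,\tau)=J^{-1}(s,\tau)\,\alpha_n[x\zeta\{\pi_k(s,\tau)\}].$$

This process does not involve $h$, so it approximates $Z_{n,\hat h}$ as well.

Since $E(x\zeta)=0$, the multivariate central limit theorem shows that $Y_{n,k}$ converges weakly to $J^{-1}W\{x\zeta(\pi_k)\}$ for fixed $k$. By (G), (W1), and (W4), the process $W(x\zeta)$ has a continuous version. These limits therefore converge uniformly, almost surely, to $\mathbb G=J^{-1}W(x\zeta)$ as $k\to\infty$. Testing against bounded Lipschitz functions shows that $Z_{n,\hat h}$ converges weakly to $\mathbb G$.

Lemma 1(i) gives $\Gamma(s,\tau;t,\iota)=E\{xx^{\mathrm T}\zeta(s,\tau)\zeta(t,\iota)\}$. The last assertion of (c) follows from (4.1).

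**Necessity of (G).** Write $h=h_-$ and $Z_n=Z_{n,h}$, and fix $(s,\tau)$. Since $\xi_\theta$ is bounded, $\alpha_n\xi_\theta=O_p(1)$. Lemmas 4(III) and 5 give $Z_n(s,\tau)=L_{n,h}(s,\tau)+o_p(1)$. By Lemma 1, (S.1), and $mh\to\infty$, we have $\sum_j\ell_j\psi(s_j,\tau)\to\zeta(s,\tau)$ in $L^2(P)$. Hence

$$J(s,\tau)Z_n(s,\tau)=\alpha_n\{x\zeta(s,\tau)\}+o_p(1).\tag{S.9}$$

A tight limit of $JZ_n$ is therefore a version of $W(x\zeta)$. A tight Gaussian process has paths that are uniformly continuous for its $L^2$ semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). Since $\zeta$ is $L^2$-continuous, the paths are continuous in the ordinary sense.

In particular, $W(x^{\mathrm T}\bar a\,\zeta)$ has a continuous version. The function $1/(x^{\mathrm T}\bar a)$ is bounded, so (W1) and (W4) give the same for $W(\zeta)$. As $\mathcal T$ is arbitrary, (G) follows.

**Necessity of (N).** We use the Sudakov minoration for random signs (Talagrand, 2005, Theorem 4.2.4). If $r_1,\dots,r_N\in\mathbb R^n$ have mutual Euclidean distances at least $a$ and coordinates bounded in absolute value by $b$, then

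$$E\max_k\sum_i\varepsilon_ir_{ki}\ge c\min\{a(\log N)^{1/2},\,a^2/b\}.\tag{S.10}$$

Suppose that $Z_n$ converges for every $\mathcal T$, so that (G) holds, but that (N) fails. The continuous function $v$ is then positive at some $(s_0,\tau)\in(0,1)^2$, and we take $\mathcal T\ni\tau$. Pass to a subsequence on which $mh\le A\log(1/h)$ for a constant $A$. By (A5), $mh=O(n^{1/2})$ on this subsequence.

Let $N=\lceil\exp(\delta mh)\rceil$, where $0<\delta\le1/(2A)$ will be chosen below. Then $Nh\to0$ and $\log N=O(n^{1/2})$. For $k\le N$, put $t_k=s_0+3kh$ and $\theta_k=(t_k,\tau,h)$. With weights computed at $t_k$,

$$\xi_{\theta_k}=\mu\otimes x\zeta(s_0,\tau)+\sum_jw_jz_j\{\zeta(s_j,\tau)-\zeta(s_0,\tau)\}+\sum_jw_jz_j\nu(s_j,\tau).$$

The $N$ middle terms form a bounded class of width at most $C\omega_\zeta(4Nh)\to0$. By Lemma 2, $\alpha_n$ is uniformly $o_p(1)$ on them. The last terms are bounded and have variance $O\{1/(mh)\}$. Bernstein's inequality and a union bound give

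$$E\max_{k\le N}\Big|\alpha_n\sum_jw_jz_j\nu(s_j,\tau)\Big|^2\le C\Big\{\frac{\log N}{mh}+\frac{(\log N)^2}{n}\Big\}=O(1).\tag{S.11}$$

Lemma 4(II) does not require (N). Lemma 5 therefore applies on $\{\theta_1,\dots,\theta_N\}$ and gives, uniformly in $k$,

$$J(t_k,\tau)Z_n(t_k,\tau)=\alpha_n\{x\zeta(s_0,\tau)\}+\alpha_n(xV_k)+o_p(1),\qquad V_k=\sum_j\ell_j\nu(s_j,\tau).$$

The process $JZ_n$ has a continuous weak limit, and $\max_k|t_k-s_0|\to0$. Comparison with (S.9) at $s_0$ shows that $\max_k|\alpha_ng_k|=o_p(1)$, where $g_k=x^{\mathrm T}\bar a\,V_k$. By (S.11), the convergence also holds in mean. Because $Pg_k=0$, desymmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6) gives

$$E\max_k\Big|n^{-1/2}\sum_i\varepsilon_ig_{k,i}\Big|\to0.\tag{S.12}$$

On the other hand, the kernel windows are disjoint, so the $V_k$ are orthogonal. Since $\sum_j\ell_j=1$, the Cauchy–Schwarz inequality gives $\|V_k\|^2=\sum_j\ell_j^2v(s_j,\tau)\ge c/(mh)$. Thus $P(g_k-g_l)^2\ge c/(mh)$ for $k\ne l$. By Bernstein's inequality and $mh=O(n^{1/2})$,

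$$\mathrm{pr}\{P_n(g_k-g_l)^2<\tfrac12P(g_k-g_l)^2\}\le\exp\{-cn/(mh)\}\le\exp(-c_1mh),$$

where $c_1>0$ does not depend on $\delta$. Take $\delta<c_1/2$.

With probability tending to one, the vectors $(n^{-1/2}g_{k,i})_{i\le n}$ are then $c(mh)^{-1/2}$-separated, and their coordinates are $O(n^{-1/2})$. By (S.10), the expectation in (S.12) is at least $c\min\{\delta^{1/2},n^{1/2}/(mh)\}$ for large $n$. This is bounded away from zero, a contradiction. ∎

### S4. Proof of Theorem 2

The construction uses many independent rare events, as in the examples of Durst and Dudley (1980). They are arranged here so that the paths are continuous and the marginal laws are unchanged.

**The model.** Choose increasing integers $n_k\ge16k^4$ with $\log(1/h_{n_k})\ge9k^2n_k^{1/2}$. Put

$$q_k=kn_k^{-1/2}\le1/(4k),\qquad N_k=\lceil\exp(5k^2n_k^{1/2})\rceil.$$

Divide $[2^{-k},2^{1-k}]$ into $N_k$ equal cells, indexed by $(k,l)$. Each has length at least $4h_{n_k}$. On each cell, let $\varphi(s)$ be the trapezoidal function that equals zero at the endpoints and two on the middle half. Let $\Lambda$ be the triangular wave defined by $\Lambda(t)=t$ on $[-1,1]$ and $\Lambda(t+2)=-\Lambda(t)$.

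Take a uniform variable $V$ on $(0,1)$, a random sign $\varepsilon$, and Bernoulli variables $B_{kl}$ with means $e^{-k}$, all independent. Set $U(0)=V$. For $s$ in cell $(k,l)$, set

$$U(s)=\begin{cases}\frac12+q_k\Lambda\{(V-\frac12)/q_k+\varepsilon\varphi(s)\},&\text{if }|V-\frac12|\le q_k\text{ and }B_{kl}=1,\\ V,&\text{otherwise.}\end{cases}$$

Let $y=U$.

If $X$ is uniform on $[-1,1]$, then $\Lambda(X-\varphi)=\Lambda(2-X+\varphi)$. An equal mixture of $X$ and $2-X$ is uniform over a full period of $\Lambda$. Hence $\Lambda(X+\varepsilon\varphi)$ is uniform on $[-1,1]$, and every $U(s)$ is uniform. Thus $\beta_h(s,\tau)=\beta(s,\tau)=\tau$.

The paths are continuous, also at zero, because $|U(s)-V|\le2q_k$ on the $k$th interval. So $\psi$ is $L^2$-continuous, and (A4) holds with $v\equiv0$.

**Continuity of $\mathbb B$.** Write $\psi(s,\tau)=\tau-I(V\le\tau)+\sum_kF_k(s,\tau)$. Here $F_k=I(V\le\tau)-I\{U(s)\le\tau\}$ on the $k$th interval, and $F_k=0$ elsewhere.

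On a cell, $F_k$ depends on $(s,\tau)$ only through $\varphi\in[0,2]$ and $t=(\tau-1/2)/q_k$. It vanishes if $\varphi=0$ or $|t|>1$. Its squared $L^2$ increments are at most $Cq_ke^{-k}(|\varphi-\varphi'|+|t-t'|)$. Hence $W(F_k)$ has a continuous version, and (W2) gives

$$E\sup|W(F_k)|\le C(q_ke^{-k}\log N_k)^{1/2}\le Ck^{3/2}e^{-k/2}.$$

These bounds are summable. So $\mathbb B$ is a Brownian bridge in $\tau$ plus a uniformly convergent series of continuous processes. This proves (i).

**Divergence.** Let $n=n_k$ and $q=q_k$. With probability tending to one, at most $4nq=4kn^{1/2}$ subjects have $|V_i-1/2|\le q$. Call cell $(k,l)$ *exceptional* if, among these subjects, $B_{i,kl}=1$ exactly when $V_i>1/2$.

Given such values of the $V_i$, the cells are exceptional independently, each with probability at least $\exp(-4k^2n^{1/2})$. By the choice of $N_k$, an exceptional cell exists with probability tending to one.

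On the middle half of that cell, $y_i(s)$ equals a constant $Y_i$. Here $Y_i=1-V_i$ if $V_i\in(1/2,1/2+q]$, and $Y_i=V_i$ otherwise. The number of $i$ with $Y_i\le1/2-q/4$ is binomial with success probability $1/2+q/2$. By Chebyshev's inequality, it exceeds $n/2$ with probability at least $1-k^{-2}$. Every sample median of the $Y_i$ is then at most $1/2-q/4$.

At the midpoint $s$ of the cell, the kernel window lies in the middle half. Thus $(b_1,b_2)$ minimizes (2.1) at $\tau=1/2$ exactly when $b_1+b_2u_j$ is a sample median for every $j$ with $w_j>0$. These $u_j$ take both signs, so $b_1$ is itself a sample median. Therefore $|Z_{n,h}(s,1/2)|\ge n^{1/2}q/4=k/4$, which proves (ii). ∎

### S5. Proof of Theorem 3

**Part (a).** Take $\mathcal T=\mathcal T'=[0,1]$. The conditional densities are now bounded above and below on their supports. Extend the quantile functions linearly beyond $[0,1]$. This shows that (S.4) holds with $\tau+fe_j$ replaced by its projection onto $[0,1]$. Lemmas 3, 4(II), and 6 remain valid with the same proofs, after projecting $\tau_{kl}$ in the same way.

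Fix $\epsilon\in(0,1)$, and put $r=\epsilon n^{-1/2}+h^2$ and $\bar\tau=\min(\tau,1-\tau)$. Because $\zeta(s,0)=\zeta(s,1)=0$, Lemma 6 provides $M,\delta>0$ such that, with probability at least $1-\epsilon$ for large $n$,

$$|\alpha_n\xi_\theta|\le M\ \text{ for all }\theta,\qquad |\alpha_n\xi_\theta|\le\epsilon\ \text{ whenever }\bar\tau\le\delta.$$

On this event, every $b$ used below satisfies $|b-b^0|=O(h^2+n^{-1/2})$. By Lemma 4(II), after discarding an event of vanishing probability, we also have $|\alpha_nd_{\theta,b}|\le\epsilon$ for these $b$.

Put $\tilde b=b^0+n^{-1/2}H^{-1}\alpha_n\xi_\theta$. We show that $|\hat b-\tilde b|\le Cr$ for all $\theta$ with $0<\tau<1$. None of the constants below depends on $\epsilon$, so this proves (a).

*Central levels.* Consider the sphere $|b-\tilde b|=C_0r$. If the projection is inactive, (S.3) and (S.4) give $|D_n(b)-H(b-\tilde b)|\le Cr$ for large $n$, with $C$ independent of $C_0$. For large $C_0$, the sphere argument then gives $|\hat b-\tilde b|\le C_0r$.

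If $\bar\tau>\delta$, the projection is inactive for large $n$. If $\bar\tau\le\delta$, then $|b-b^0|\le(C+C_0)r$ on the sphere, so the projection is inactive when $\bar\tau\ge C_1r$, for a suitable $C_1$.

*Extreme levels.* Let $0<\tau<C_1r$. Then $|\tilde b-b^0|\le Cr$ for large $n$. Put $b^-=b^0-C_2r(1,0)^{\mathrm T}\otimes\bar a$, with $C_2$ so large that

$$-Cr\le z_j^{\mathrm T}b^--x^{\mathrm T}\beta(s_j,0)\le0\qquad(x\in\mathcal X,\ w_j>0).$$

For $b=b^-+\Delta$ with $|\Delta|=C_3r$,

$$\Delta^{\mathrm T}D_n(b)=P_n\sum_jw_j(z_j^{\mathrm T}\Delta)I\{y(s_j)\le z_j^{\mathrm T}b\}-\tau P_n\sum_jw_jz_j^{\mathrm T}\Delta.$$

The indicator vanishes when $z_j^{\mathrm T}\Delta\le0$, so the first term is nonnegative. Hence $\Delta^{\mathrm T}D_n(b)>0$ whenever $P_n\sum_jw_jz_j^{\mathrm T}\Delta<0$.

For the remaining directions, $E\sum_jw_jz_j^{\mathrm T}\Delta\ge-C|P_nx-Px||\Delta|$. Also

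$$E\sum_jw_j|z_j^{\mathrm T}\Delta|\ge\frac{\Delta^{\mathrm T}(\Phi\otimes\Omega_x)\Delta}{C|\Delta|}\ge c|\Delta|.$$

Add these inequalities, and use $P_nx\to Px$ and Jensen's inequality. With probability tending to one, $E\sum_jw_j(z_j^{\mathrm T}\Delta)_+^2\ge c|\Delta|^2$ for all such $\theta$ and $\Delta$.

Moreover, $T_j=0$ if $z_j^{\mathrm T}\Delta\le0$, and the lower bound on the density gives $T_j\ge c(z_j^{\mathrm T}\Delta-Cr)$. Therefore $\Delta^{\mathrm T}S(b)\ge c|\Delta|^2-Cr|\Delta|$. By (S.3), $|D_n(b)-S(b)|\le2r$.

For large $C_3$, we conclude that $\Delta^{\mathrm T}D_n(b)>0$ in every direction. Thus $|\hat b-b^-|\le C_3r$, and so $|\hat b-\tilde b|\le Cr$. The case $1-\tau<C_1r$ is symmetric, starting from a line above $x^{\mathrm T}\beta(s_j,1)$.

**Part (b).** Sufficiency and the assertion about $\hat h$ follow from (a) and Lemma 6, as in the proof of Theorem 1(c).

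Conversely, suppose that the process converges. By (4.1) and $nh_+^4\to0$, Theorem 1(b) applies and gives (N). By (S.9), $W(x\zeta)$ has a tight version on $[0,1]\times(0,1)$. Its paths are uniformly continuous for its $L^2$ semimetric. Since $\zeta$ is uniformly $L^2$-continuous, they extend continuously to $[0,1]^2$. Division by $x^{\mathrm T}\bar a$, as before, gives (G′). ∎

### S6. Proofs of the corollaries

*Proof of Corollary 1.* The normal copula is jointly continuous in its arguments and its correlation, so (A4) holds. Let $q$ be the standard normal $\tau$th quantile. The derivative of the bivariate normal distribution function at $(q,q)$ with respect to the correlation $r$ is

$$g_q(r)=\frac{\exp\{-q^2/(1+r)\}}{2\pi(1-r^2)^{1/2}}.$$

Hence

$$v(s,\tau)=\int_\kappa^1g_q(r)\,dr,\qquad \|\zeta(s,\tau)-\zeta(t,\tau)\|^2=2\int_{\kappa R(|s-t|)}^\kappa g_q(r)\,dr.$$

In particular, $v\equiv0$ if and only if $\kappa=1$.

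Put $a=1/4$ if $\kappa=1$, and $a=1/2$ otherwise. Then

$$\|\zeta(s,\tau)-\zeta(t,\iota)\|\le C\{1-R(|s-t|)\}^a+|\tau-\iota|^{1/2}.$$

If $\mathcal I(a)<\infty$, Dudley's entropy integral converges, and (G′) holds.

At $\tau=\iota=1/2$, the norm is at least $c\{1-R(|s-t|)\}^a$. Marcus and Shepp (1970) proved that a stationary Gaussian process is not sample continuous if the standard deviation of its increments dominates an increasing function $\phi$ with $\int_0\phi(u)u^{-1}\{\log(1/u)\}^{-1/2}du=\infty$. Applied to $\mathbb B(\cdot,1/2)$, this shows that (G) implies $\mathcal I(a)<\infty$. Theorem 1(b) completes the proof. ∎

*Proof of Corollary 2.* Since $\varpi\rho_\tau(u)=\rho_\tau(\varpi u)$, a weighted estimator is the ordinary estimator for the data $(\varpi_ix_i,\varpi_iy_i)$. These data satisfy (A1)–(A5) with the same $\beta$, $U$, and $\zeta$. Because $E\varpi=1$, they also have the same $J$ and $\beta_h$.

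The approximation in the proof of Theorem 1(c) therefore applies to each replicate. It shows that $n^{1/2}(\hat\beta^{(r)}_{\hat h}-\hat\beta_{\hat h})$ is uniformly approximated by $J^{-1}\alpha_n\{(\varpi^{(r)}-1)x\zeta(\pi_k)\}$. The multipliers $1,\varpi^{(1)}-1,\dots,\varpi^{(B)}-1$ are orthonormal and independent of the data. Hence $n^{1/2}(\hat\beta_{\hat h}-\beta)$ and the $B$ resampled processes converge jointly to $B+1$ independent copies of $\mathbb G$. This is the form of bootstrap consistency discussed by Bücher and Kojadinovic (2019).

The supremum norm of a nonzero continuous centered Gaussian process has a continuous distribution. The rank of the first of the $B+1$ limiting norms is thus uniformly distributed, and it is at most $k$ with probability $k/(B+1)$. ∎
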